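\documentclass[journal,12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,amsthm,dsfont}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathds 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Price of Forced Exploration in Piecewise Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of piecewise stationary bandits to first order. With $K\ge2$ arms, rewards in $[0,1]$, a growing number $N$ of changes in $T$ rounds, and suboptimality gaps of at least $1/\log T$, it equals $(1+o(1))\sqrt{(K-1)NT/2}$ whenever $T/(KN)$ exceeds a power of $\log T$. The changes may be arbitrarily small and arbitrarily close together. First, we prove the lower bound, which persists when changes are well separated. Then, we give a detect-and-restart algorithm that attains it. Once $N$ exceeds a power of $\log T$, the algorithm does not need to know $N$, so prior knowledge does not even improve the leading constant. Its forced exploration gives each arm a stake and plays the arm until the stake is lost. Finally, we show that with many arms the same constant governs environments in which all gaps are small and none is bounded below. There it is attained by a tuned rule that uses no detector.
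\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{} learner in a changing environment has to keep trying actions that it believes to be bad, because one of them may have become the best. We ask exactly how much this costs, in the basic model of the subject. In each round $t\in[T]$, an agent selects an arm $A_t\in[K]$ and observes a reward $X_t\in[0,1]$ with mean $\mu_{t,A_t}$. The reward laws are fixed in advance and rewards are independent across rounds. With $\mu_t^*=\max_a\mu_{t,a}$ and gaps $\Delta_{t,a}=\mu_t^*-\mu_{t,a}$, the dynamic regret is
\[
 R_T:=\E\Big[\sum_{t=1}^T\Delta_{t,A_t}\Big].
\]
In a \emph{piecewise stationary} (PS) environment, the vector of means changes at most $N$ times. The intervals between change-points are called \emph{segments}. We write $\mathcal E(\underline\Delta,\bar\Delta)$ for the class of PS environments whose nonzero gaps all lie in $[\underline\Delta,\bar\Delta]$. The minimax regret over this class, with $K$, $N$ and $T$ known, is $R_T^*(\underline\Delta,\bar\Delta)$.

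PS algorithms are either \emph{prior-based}, meaning tuned with $N$, or \emph{prior-free}. The first group includes Exp3.S~\cite{auer02}, with regret $\mathcal O(\sqrt{KNT\log(KT)})$, and the discounted and sliding-window versions of UCB~\cite{gm11}. In the second group, AdSwitch~\cite{ago19} attains $\mathcal O(\sqrt{KNT\log T})$. Later work refined the notion of a change~\cite{agl23,sk22} and proposed black-box reductions~\cite{wl21} (whose analysis is disputed in~\cite{darling}). Concatenating stationary hard instances gives the lower bound $\Omega(\sqrt{KNT})$, and square-root regret is unavoidable even with constant gaps~\cite{gm11,whl16}. These results identify the order of the regret up to logarithms. To our knowledge, its leading constant has not been determined, even for two arms.

Detection-based methods~\cite{besson22} make the cost of exploration explicit. Our starting point is the Detection Augmented Learning (DAL) framework of Gerogiannis, Huang, Bose and Veeravalli~\cite{dal}. It combines a stationary learner, a change detector and round-robin forced exploration, and covers many bandit models. For $K$ arms its regret is $\widetilde{\mathcal O}(\sqrt{KNT})$, provided that the changes are detectable and separated. The hidden factor contains $\log^3T$ and grows as the changes get smaller. The authors also find experimentally that letting the observations decide where to probe lowers the regret. This raises the question of what the best forced exploration is, and how much regret remains under it.

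\textbf{Contributions.} We show that the answer is $\sqrt{(K-1)NT/2}$. Theorem~\ref{thm:lower} proves that no algorithm does better. Theorem~\ref{thm:upper} attains this value with a prior-free algorithm, for every $K\ge2$, under a lower bound on the gaps that vanishes with $T$. It needs neither separation nor a minimum change size. Theorem~\ref{thm:small} attains the same value for large $K$ when gaps are small and have no lower bound. This regime includes the gaps of order $\sqrt{KN/T}$ from which the usual minimax lower bounds are built.

Several ingredients have classical sources. Sampling only while the evidence favors a change is the principle of data-efficient quickest detection~\cite{bv13}, and abandoning an arm that falls behind a target is familiar from infinite-armed bandits~\cite{berry97}. We also use the Shiryaev--Roberts statistic~\cite{shiryaev63,roberts66}, Kingman's second-moment argument for queues~\cite{kingman62}, and self-confident tuning~\cite{acg02}. The rule in Theorem~\ref{thm:small} is a variant of Cross's learning model~\cite{cross73} with uniform mixing as in~\cite{hw98}. Its analysis was guided by Haldane's fixation probability and mutation load~\cite{haldane27,haldane37}.

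\section{The Stake-Limited Probing Framework}
\label{sec:framework}

\begin{algorithm}[t]
\small
\caption{\textbf{S}take-\textbf{L}imited \textbf{P}robing (\textbf{SLP})}
\label{alg:slp}
\textbf{Input}: resolution $\eps\in(0,1/4]$, horizon $T$\\
\textbf{Initialize}: $\xi=\eps^2/8$, $n=\lceil2\xi^{-2}\log T\rceil$, $F=2Kn$, $Q=n/\eps$, $\alpha_{\max}=\eps\xi/F$, $\Lambda\leftarrow Q/\eps$
\begin{algorithmic}[1]
\STATE \emph{Wait}: at the start of each frame, go to line 2 with probability $\eps$; otherwise play arm $1$ for the frame
\STATE \emph{Sweep}: play each arm $n$ times; let $\hat a$ have the largest empirical mean $\hat\mu$; set $r\leftarrow\hat\mu+4\xi$; finish the frame with $\hat a$
\LOOP
 \STATE Start a \emph{slot}: with $t$ rounds played, set $\alpha\leftarrow\min\{\alpha_{\max},\sqrt{\Lambda/((K-1)t)}\}$ and $m\leftarrow\lceil r/(\alpha F)\rceil$
 \STATE Draw independently $J,J'$ uniform on $[m]$ and a coin with heads probability $\alpha mF/Q$
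 \FOR{frames $j=1,\dots,m$}
  \STATE \emph{Check}: play $\hat a$ $n$ times; raise an alarm if the mean differs from $\hat\mu$ by more than $2\xi$
  \STATE \textbf{if} $j=J$ \textbf{then} \emph{probe} each $a\ne\hat a$ at price $r$; raise an alarm if some probe passes
  \IF{$j=J'$ and the coin shows heads}
   \STATE \emph{Audit}: play each arm $n$ times; let $\hat G$ be the largest empirical mean minus that of $\hat a$
   \STATE Replace $\hat G$ by $0$ if $\hat G\le2\xi$; set $\Lambda\leftarrow\Lambda+Q\hat G$
  \ENDIF
  \STATE Finish the frame with $\hat a$; \textbf{if} an alarm was raised \textbf{then} go to line 1
 \ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:slp} divides time into \emph{frames} of $F$ rounds. It spends almost all of them on a \emph{leader} $\hat a$, which it selects anew after each alarm. Every reward $X$ is first replaced by a Bernoulli$(X)$ draw, so we may assume that rewards are binary.

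\textbf{Probes.} A probe at \emph{price} $r$ gives an arm the balance $W=r$ and plays it repeatedly, adding $X-r$ to the balance after each reward $X$. Whenever $W<r$, the balance is reset to $r$ with probability $W/r$. Otherwise it is set to $0$ and the probe stops. The probe ends and \emph{passes} if it has not stopped after $n$ pulls. The price is slightly above the leader's mean. A probe therefore costs at most $r$ in expectation, whatever the gap of the arm: a poor arm is dropped at once, and a close competitor is played for a long time.

\textbf{Schedule.} Each arm is probed once per slot of about $r/\alpha$ rounds, so exploration costs $\alpha$ per arm and per round. We will show that the regret from holding a wrong leader is about $1/(8\alpha)$ per change at most. Minimizing $(K-1)\alpha T+N/(8\alpha)$ over $\alpha$ gives $\sqrt{(K-1)NT/2}$.

\textbf{Prior-Free Tuning.} DAL sets its exploration frequency from the number of restarts. That number ignores missed changes and treats all detected changes as equally costly. SLP instead uses rare audits to measure the regret of its leader directly. The statistic $\Lambda$ estimates this regret, weighted by $\alpha$, and takes the place of $N/8$ in the optimal rate.

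\section{Theoretical Insights}
\label{sec:theory}

Throughout, $C$ denotes an absolute constant that may change from line to line. All proofs are in the Appendix.

\subsection{On Effective Probing}
Suppose that the mean of an arm exceeds the price by $g$ and that each of its probes passes with probability $p$. Under memoryless probing, the delay would cost $u/\alpha$, where $u=gr/p$. Probing exactly once per slot reduces this cost by the factor
\[
 \varphi(p):=1-p/2+p^2/8\in[5/8,1].
\]

\begin{proposition}\label{prop:probe}
Consider a probe at price $r\in(0,3/2]$ of a Bernoulli arm with mean $\mu$.
\begin{enumerate}
\item[(i)] The number of pulls $\tau$ satisfies $(r-\mu)\E\tau\le r$.
\item[(ii)] If $\mu\le r-3\xi$, the probe passes with probability at most $T^{-4}$.
\item[(iii)] If $g:=\mu-r>0$, there is $p=p(r,\mu)\in(0,1]$ such that the probe passes with probability at least $p$, and $u=gr/p$ satisfies
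\begin{equation}\label{eq:key}
 (u-g/8)\,\varphi(p)\le1/8 .
\end{equation}
In particular, $u\le1/3$.
\end{enumerate}
\end{proposition}

At $r=1/2$, the gambler's ruin formula gives $p=4g/(1+2g)$ and $u=1/8+g/4$. Thus a smaller advantage takes proportionally longer to find, and one probe serves all advantages. The term $g/8$ in~\eqref{eq:key} is paid for by amortization. Each hidden change that is found raises the price by at least $g$. The price can come back down only through a change that the learner sees without probing.

\subsection{On Exact Optimality in Piecewise Stationary Environments}

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $K\ge2$, $T\ge N\ge1/c$ and $c^{-1}\sqrt{KN/T}\log T\le g\le c$. Then every algorithm has
\[
 R_T\ge(1-\gamma)\sqrt{(K-1)NT/2}
\]
in some Bernoulli environment in $\mathcal E(g,g/c)$ whose change-points are at least $cT/N$ apart.
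\end{theorem}

\begin{theorem}\label{thm:upper}
Let $K\ge2$, $T\ge3$ and $\eps\in(0,1/4]$. For every $N$ and every environment in $\mathcal E(\eps,1)$, SLP satisfies
\begin{equation}\label{eq:upper}
 R_T\le(1+C\eps)\sqrt{\frac{(K-1)(N+1)T}{2}}
 +\frac{C\sqrt{KT\log T}}{\eps^{3}}+\frac{CK(N+1)\log T}{\eps^{7}} .
\end{equation}
If $N$ is known and $\alpha$ is held at $\min\{\alpha_{\max},\sqrt{(N+1)/(8(K-1)T)}\}$, then~\eqref{eq:upper} holds without the middle term.
\end{theorem}

Taking $\eps=g=1/\log T$ in the two theorems gives our main result. The number of arms may be fixed or may grow with $T$.

\begin{corollary}\label{cor:main}
Let $K\ge2$, and suppose that
\begin{equation}\label{eq:regime}
 N\to\infty\quad\text{and}\quad KN\log^{16}T=o(T).
\end{equation}
Then
\[
 R_T^*(1/\log T,\,1)=(1+o(1))\sqrt{(K-1)NT/2}.
\]
If also $N/\log^7T\to\infty$, this value is attained by SLP with $\eps=1/\log T$, whose only inputs are $K$ and $T$.
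\end{corollary}

The condition on the gaps differs from the detectability assumption of~\cite{dal}. It restricts the arms within a segment and places no restriction on the times of the changes or on how small they are. Any fixed positive bound on the nonzero gaps satisfies it for large $T$. Since the lower bound uses separated changes, a separation assumption of the kind in Theorem~\ref{thm:lower} does not lower the constant.

\subsection{On Arbitrarily Small Gaps}
When gaps are of order $\sqrt{KN/T}$, a typical segment is too short to identify its best arm. One might expect the cost of learning to be added to the cost of exploration. With many arms this does not happen. Let $\eps=1/\log T$, and set
\[
 \alpha=\sqrt{(N+1)/(8KT)},\qquad B=\eps^2/\alpha .
\]
Give every arm the initial balance $W_a=B/K$. In each round, draw the arm $A$ from the distribution $x_a=W_a^+/\sum_bW_b^+$, observe the reward $X$, and update all balances by
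\begin{equation}\label{eq:rule}
 W_a\leftarrow W_a+(X-\tfrac12)\big(\ind\{A=a\}-x_a\big)+\alpha(1-Kx_a).
\end{equation}
This rule runs all probes in parallel. The average reward of the current mixture, plus $K\alpha$, acts as the price.

\begin{theorem}\label{thm:small}
Let $T\ge C$ and $K\ge\log^{11}T$. In every environment in $\mathcal E(0,\log^{-5}T)$, rule~\eqref{eq:rule} satisfies
\[
 R_T\le(1+C/\log T)\sqrt{K(N+1)T/2}.
\]
\end{theorem}

Theorem~\ref{thm:lower} with $g=\log^{-6}T$ gives the matching lower bound.

\begin{corollary}\label{cor:small}
If~\eqref{eq:regime} holds and $K\ge\log^{11}T$, then $R_T^*(0,\log^{-5}T)=(1+o(1))\sqrt{(K-1)NT/2}$.
\end{corollary}

Table~\ref{tab:bounds} compares these results with earlier guarantees.

\begin{table}[t]
\centering\small
\caption{Regret in $K$-armed PS bandits. The last three rows hold under the conditions of Corollaries~\ref{cor:main} and~\ref{cor:small}.}
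\label{tab:bounds}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\hline
\textbf{Result}&\textbf{Regret}&\textbf{Prior-Free}&\textbf{Environments}\\
\hline
Exp3.S~\cite{auer02}&$\mathcal O(\sqrt{KNT\log(KT)})$&no&all\\
AdSwitch~\cite{ago19}&$\mathcal O(\sqrt{KNT\log T})$&yes&all\\
DAL~\cite{dal}&$\widetilde{\mathcal O}(\sqrt{KNT})$&yes&detectable, separated changes\\
\hline
SLP&$(1+o(1))\sqrt{(K-1)NT/2}$&yes&nonzero gaps $\ge1/\log T$\\
Rule~\eqref{eq:rule}&$(1+o(1))\sqrt{(K-1)NT/2}$&no&gaps $\le\log^{-5}T$, many arms\\
Lower bound&$(1-o(1))\sqrt{(K-1)NT/2}$&--&each of these two classes\\
\hline
\end{tabular}
\end{table}

\section{Summary and Outlook}
We showed that the minimax regret of PS bandits is $\sqrt{(K-1)NT/2}$ to first order on two classes of environments. On the first class, neither knowledge of $N$ nor separation of the changes improves the constant. Both optimal algorithms budget exploration in units of regret rather than in numbers of pulls.

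We have not determined the constant for the unrestricted class $\mathcal E(0,1)$. That class mixes large gaps with gaps of order $\sqrt{KN/T}$, and for it we only establish the lower bound. Arbitrarily small gaps with fixed $K$ also remain open, as do the structured models of~\cite{dal}. Finally, our results are asymptotic. We have not optimized the logarithmic powers, and we make no claim about short horizons.

\appendices
\section{Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:probe}}
The balance is at least $r$ before each pull, so it is never negative. The random reset preserves its mean. Each pull, together with its reset, therefore changes the balance by $\mu-r$ in conditional expectation, and optional stopping gives (i).

These changes lie in $[-2r,(1-r)^+]$, an interval of length at most $3$. Continue them with the constant value $\mu-r$ after a stop. If the probe passes, the first $n$ changes have a nonnegative sum. When $\mu\le r-3\xi$, the Azuma--Hoeffding inequality bounds the probability of this by $e^{-2n\xi^2}\le T^{-4}$, which proves (ii).

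For (iii), let $p$ be the probability that a probe with no limit on its length never stops. Start a new probe whenever one stops. Then $W-r$ is the random walk with steps $X_i-r$, reflected at $0$. Its total reflection is $M=\sup_{j\ge0}\sum_{i\le j}(r-X_i)$, which has an exponential tail. A reflection of size $y$ causes a stop with probability $y/r$. The expected number of stops is thus both $\E M/r$ and $(1-p)/p$. Hence
\[
 r/p=r+\E M,\qquad u=gr+g\E M .
\]
Let $X$ be Bernoulli$(\mu)$ and independent of $M$. Put $b=1-r$, $M'=(M+r-X)^+$ and $I=(X-r-M)^+\in[0,b]$. Then $M'$ has the law of $M$, $M'-I=M+r-X$, and $M'I=0$. Taking first and second moments gives $\E I=g$ and $2g\E M=\E(X-r)^2-\E I^2$. We have $\E(X-r)^2=r(1-r)+g(1-2r)$. With $\Theta:=\E[I(b-I)]=bg-\E I^2\ge0$, it follows that
\begin{equation}\label{eq:lindley}
 2g\E M=r(1-\mu)+\Theta,\qquad 2u=r(1-r)+gr+\Theta .
\end{equation}
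Let $\pi=\Prob(M=0)$. Then $\Prob(I=b)=\mu\pi$ and $\Prob(I>0)\le\Prob(M'=0)=\pi$. So $\Theta\le\pi(1-\mu)b^2/4$ and $g=\E I\ge b\mu\pi$. Together with~\eqref{eq:lindley}, this yields
\[
 4\Theta\le\frac{g(1-r)(1-\mu)}{\mu},\qquad 1-p=\frac{\E M}{r+\E M}\ge\frac{1-\mu}{1+\mu-2r}.
\]
Since $up=gr$, we have $8u\varphi(p)=4r(1-r)+4\Theta+grp$. Also $rp-\varphi(p)=-(1-p)+(r-\frac12)p-p^2/8$. Therefore
\[
 8(u-g/8)\varphi(p)\le1-(1-2r)^2+\frac{g(1-\mu)}{\mu}\,S_1+gS_2,
\]
where $S_1=1-r-\mu/(1+\mu-2r)$ and $S_2=(r-\frac12)p-p^2/8$. It remains to bound the last two terms together by $(1-2r)^2$.

If $r\ge1/2$, then $S_1\le0$ and $S_2\le(1-2r)^2/2$. If $r<1/2$, then $S_2\le0$, and $S_1$ decreases in $\mu$, so $S_1\le1-r-r/(1-r)$. This is negative for $r\ge4/9$. For $r<4/9$ it is at most $1-2r$, and
\[
 g(1-\mu)/\mu=1+r-\mu-r/\mu\le(1-\sqrt r)^2\le1-2r .
\]
This proves~\eqref{eq:key}. As $\varphi\ge5/8$, we get $u\le1/5+1/8<1/3$.

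\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a large integer $L$. We prove the bound with the factor $1-C/L-o(1)$. Here $o(1)$ refers to $c\to0$ with $L$ fixed, uniformly over the parameters allowed in the theorem. Set
\[
 \rho=(1+3/L)N/T,\qquad q=\rho/(K-1),\qquad D=\lceil1/(L\rho)\rceil .
\]

\noindent$\bullet$ \emph{A random environment.}
In the base configuration, arm $1$ has mean $1/2$ and all other arms have mean $1/2-g$. A \emph{cycle} starts with $D$ idle rounds. Number the subsequent rounds $t=1,2,\dots$. Draw a geometric time $\nu$ with parameter $\rho$ and, independently, a uniform suboptimal arm $a$, whose gap is $\Delta_a$. At time $\nu$, raise the mean of $a$ by $2\Delta_a$ and leave all other arms unchanged. The cycle ends after round $\nu+D-1$.

The environment runs $N'=\lfloor N/(1+1/L)\rfloor$ cycles and then stays fixed. After every $L$ cycles it returns to the base configuration. There are at most $N$ changes, at least $D$ rounds apart. The best arm is always unique and all other gaps are at least $g$. Each cycle at most doubles the distance from the best mean to $1/2-g$. Hence all gaps are at most $2^Lg$, and all means are $1/2+o(1)$.

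\noindent$\bullet$ \emph{Change of measure.}
Condition on everything before round $t=1$ of a cycle. Let $\E_\infty$ denote expectation when the current configuration never changes. For a suboptimal arm $a$, let $\ell_{a,t}$ be the likelihood ratio of the reward at time $t$ under the raised mean against the current mean, with $\ell_{a,t}=1$ if $A_t\ne a$. The Kullback--Leibler divergence of the current law from the raised law is $k_a=(8+o(1))\Delta_a^2$.

Fix a block $\mathcal I_j=\{(j-1)D+1,\dots,jD\}$, and define
\[
 S_{a,t}=\sum_{v=(j-1)D+1}^{t}\ \prod_{s=v}^{t-1}\ell_{a,s},\qquad
 V_a=\E_\infty\sum_{t\in\mathcal I_j}\big(\ind\{A_t=a\}+qS_{a,t}\ind\{A_t\ne a\}\big).
\]
Let $t\in\mathcal I_j$. The event $\nu>t$ has probability at least $(1-\rho)^{jD}$, and on it a pull of $a$ costs $\Delta_a$. For $v\in\mathcal I_j$ with $v\le t$, the event that $a$ is raised at time $v$ has probability at least $q(1-\rho)^{jD}$. On this event round $t$ belongs to the cycle, every other arm costs at least $\Delta_a$, and the history before $t$ has density $\prod_{s=v}^{t-1}\ell_{a,s}$ with respect to the unchanged law. These events are disjoint. The expected regret of the cycle within $\mathcal I_j$ is therefore at least
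\begin{equation}\label{eq:block}
 (1-\rho)^{jD}\sum_a\Delta_aV_a .
\end{equation}

\noindent$\bullet$ \emph{Lower-bounding $V_a$.}
The statistic starts at $1$ and satisfies $S_{a,t+1}=1+S_{a,t}\ell_{a,t}$. Thus $\E_\infty\log S_{a,jD+1}\le\log(D+1)$ by Jensen's inequality. The increment of $\log S_{a,t}$ is at least $\log\ell_{a,t}$ if $A_t=a$, and at least $1/(1+S_{a,t})$ otherwise. Let $n_a\le V_a$ be the expected number of pulls of $a$ in the block under $\E_\infty$. Summing the increments gives
\[
 \E_\infty\sum_{t\in\mathcal I_j}\frac{\ind\{A_t\ne a\}}{1+S_{a,t}}\le k_an_a+\log(D+1).
\]
For every $S\ge0$, we have $\frac1{k_a(1+S)}+qS\ge y_a:=2\sqrt{q/k_a}-q>0$. Consequently,
\[
 V_a\ge y_a(D-n_a)-\frac{\log(D+1)}{k_a}\ge y_a(D-V_a)-\frac{\log(D+1)}{k_a}.
\]
By the assumptions, $y_a=(1+o(1))\sqrt{q/2}/\Delta_a=o(1)$, and
\[
 \frac{\log(D+1)}{k_ay_aD}\le\frac{CL\sqrt{K\rho}\,\log T}{g}=o(1).
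\]
Hence $\Delta_aV_a\ge(1-o(1))D\sqrt{q/2}$, independently of the gap.

\noindent$\bullet$ \emph{Summing over blocks and cycles.}
We have $D\sum_{j\le L^2}(1-\rho)^{jD}\ge(1-C/L-o(1))/\rho$. By~\eqref{eq:block}, each cycle that starts at least $(L^2+1)D=o(T)$ rounds before the horizon contributes conditional expected regret at least
\[
 (1-C/L-o(1))\sqrt{(K-1)/(2\rho)} .
\]
The total length of the cycles has mean at most $T(1+2/L)/(1+3/L)+2N$ and standard deviation at most $\sqrt N/\rho=o(T)$. So all $N'$ cycles start early enough with probability $1-o(1)$. Multiplying by $N'$ gives the claim on average over the environment, and hence for some realization of it.

\subsection{Proof of Theorem~\ref{thm:upper}}
We may assume $1/\alpha_{\max}\le T$, since otherwise the last term of~\eqref{eq:upper} exceeds $T$. Because $r\ge4\xi$ and $\alpha F\le\eps\xi$, every slot satisfies
\begin{equation}\label{eq:slot}
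 r\le\alpha mF\le(1+\eps)r .
\end{equation}
Call a frame \emph{clean} if it is complete and lies in one segment. Call it \emph{regular} if it is clean, belongs to a slot, and the leader's mean in it is within $3\xi$ of $\hat\mu$. In a regular frame the leader's mean lies in $[r-7\xi,r]$. Let $G$ denote the leader's gap, and define
\[
 \mathcal D=\sum_{\text{regular frames}}FG,\qquad\widetilde{\mathcal D}=\sum_{\text{regular frames}}\alpha FG .
\]
A \emph{failure} occurs in a clean frame if an $n$-sample mean has error above $\xi$, or if a probe of an arm with mean at most $r-3\xi$ passes. By Hoeffding's inequality and Proposition~\ref{prop:probe}(ii), the conditional probability of any future failure, at the start of any frame, is at most $2T^{-3}$. The regret, $\widetilde{\mathcal D}$ and all counts below are at most $T$. Failures are therefore absorbed in the terms containing $C$, and we disregard them.

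\noindent$\bullet$ \emph{Decomposing the regret.}
After a clean sweep, the leader is optimal and all means are at most $r-3\xi$. No alarm then occurs in the remaining clean frames of that segment. So there is a change between the start of each sweep and the end of the next alarm frame, and there are at most $N+1$ alarms, counting a possible one in an incomplete last frame.

A frame that is not regular is of one of three kinds. It is not clean, or it is a wait or sweep frame, or its check raises an alarm. The expected number of such frames is at most $C(N+1)/\eps$. At most $C(N+1)$ of them belong to slots.

In a regular frame, a pull of $a$ costs $G+(\mu_{\hat a}-\mu_a)\le G+(r-\mu_a)$. By Proposition~\ref{prop:probe}(i), probing in such frames adds at most $(K-1)r$ per slot in expectation. Auditing adds at most $(K-1)n\cdot\alpha mF/Q\le2\eps(K-1)r$. Thus
\begin{equation}\label{eq:decomp}
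 R_T\le\E\mathcal D+(1+2\eps)\,\E\sum_{\text{slots}}(K-1)r+CF(N+1)/\eps .
\end{equation}

\noindent$\bullet$ \emph{Upper-bounding $\widetilde{\mathcal D}$.}
We claim that
\begin{equation}\label{eq:delay}
 \E\widetilde{\mathcal D}\le(N+1)(1/8+C\eps).
\end{equation}
Between frames, let $\Psi=(1-r)^+/8$ if the algorithm holds a leader, and $\Psi=0$ if it is waiting. Initially $\Psi=0$, and always $0\le\Psi\le1/8$. Only a sweep can increase $\Psi$, and any given frame is a sweep with probability at most $\eps$. Frames that are not clean therefore increase $\Psi$ by at most $\eps(N+1)/8$ in expectation. It suffices to show that, over the clean frames of one segment, the expected increase of $\widetilde{\mathcal D}+\Psi$ is at most $1/8+C\eps$.

Let $f_1$ be the first of these frames. Suppose that $f_1$ is not regular, or that its leader is optimal. Then every regular frame of the segment has an optimal leader, and the increase is at most $1/8$.

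Otherwise $G\ge\eps$, and the best mean $\mu^*$ satisfies $g:=\mu^*-r\ge G-7\xi\ge(1-\eps)G$. Let $p$ and $u$ be as in Proposition~\ref{prop:probe}(iii). Condition on the history at the start of the slot containing $f_1$, and let $E$ be the event that this slot raises no alarm before $f_1$. Let $Y$ be the sum of $\alpha F$ over the clean frames of the segment strictly before its first alarm frame. Let $\chi$ be the probability, given $E$, of an alarm in the clean frames of the segment. After such an alarm, the algorithm waits or holds an optimal leader at a price above $\mu^*$, so $\Psi$ has fallen by at least $g/8$. The expected increase is thus at most
\begin{equation}\label{eq:increase}
 G\,\E[Y\mid E]-g\chi/8 .
\end{equation}
With $\sigma=(1+\eps)r$, we show that
\begin{equation}\label{eq:Y}
 \E[Y\mid E]\le(\sigma/p)\min\{\chi,\varphi(p)\}.
\end{equation}

Say that a frame of a slot is \emph{reached} if the slot raises no alarm before it. The checks have the same law for every value of $J$, and audits raise no alarms. If $J=j$, only checks can raise an alarm before frame $j$. Hence, given the history at the start of a slot,
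\begin{equation}\label{eq:neg}
 \Prob(J=j\mid\text{frame $i$ is reached})\ge1/m\qquad\text{for all }i\le j .
\end{equation}
Taking $i=j$, each clean frame of the segment that is reached with the present leader raises an alarm with probability at least $p/m$. By~\eqref{eq:slot}, it adds at most $\sigma/m$ to $Y$. Summing over frames gives the first bound in~\eqref{eq:Y}.

For the second bound, extend the segment indefinitely, which can only increase $Y$. Let $v$ be the fraction of the first slot that remains at $f_1$. By~\eqref{eq:neg}, given $E$, an alarm occurs within the first $j\le vm$ frames with probability at least $pj/m$. This slot thus contributes at most
\[
 \frac\sigma m\sum_{j=1}^{vm}\Big(1-\frac{pj}{m}\Big)\le\sigma\Big(v-\frac{pv^2}{2}\Big),
\]
and it ends without an alarm with probability at most $1-pv$. Later slots obey the same bounds with $v=1$, whatever their values of $\alpha$. Therefore
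\[
 \frac{\E[Y\mid E]}{\sigma}\le v-\frac{pv^2}2+(1-pv)\Big(\frac1p-\frac12\Big)
 =\frac1p-\frac12+\frac{pv(1-v)}2\le\frac{\varphi(p)}{p},
\]
which completes the proof of~\eqref{eq:Y}.

Put $y=p\E[Y\mid E]/\sigma\le\min\{\chi,\varphi(p)\}$. By~\eqref{eq:key}, the quantity~\eqref{eq:increase} is at most
\[
 \frac{1+\eps}{1-\eps}\,uy-\frac{gy}{8}\le(u-g/8)^+\varphi(p)+C\eps\le\frac18+C\eps .
\]
This proves~\eqref{eq:delay}.

\noindent$\bullet$ \emph{A fixed rate.}
At most $N+2$ slots are cut short by an alarm or by the horizon. Every other slot lasts at least $r/\alpha$ rounds. If $\alpha$ is constant, then~\eqref{eq:decomp} and~\eqref{eq:delay} give
\[
 R_T\le(1+C\eps)\Big((K-1)\alpha T+\frac{N+1}{8\alpha}\Big)+\frac{CF(N+1)}{\eps}.
\]
Since $F/\eps\le1/\alpha_{\max}\le CK\eps^{-7}\log T$, this proves the last assertion of the theorem.

\noindent$\bullet$ \emph{The prior-free rate.}
Let $\delta$ be the increase of $\Lambda$ during a slot, so that $0\le\delta\le Q\le\eps\Lambda$. The audit's frame and coin are independent of the slot's alarms. A frame that is reached is therefore audited with probability $\alpha F/Q$, and it adds $\alpha F\,\E\hat G$ to $\Lambda$ in conditional expectation. In a regular frame, $G=0$ or $G\ge\eps$, so $|\hat G-G|\le\eps G/4$ unless there is a failure. Any other frame of a slot adds at most $\alpha F\le\eps$ in expectation. Writing $\Lambda_T$ for the final value and using~\eqref{eq:delay}, we obtain
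\begin{equation}\label{eq:audit}
 \E\mathcal D\le(1+C\eps)\,\E\sum_{\text{slots}}\frac\delta\alpha,\qquad
 \E\Lambda_T-\frac Q\eps=\E\sum_{\text{slots}}\delta\le(N+1)\Big(\frac18+C\eps\Big).
\end{equation}

Let $\Phi(\Lambda,t)=2\sqrt{(K-1)\Lambda t}$. For a slot that starts at $(\Lambda,t)$, put $\alpha^\circ=\sqrt{\Lambda/((K-1)t)}$. Then $\alpha\le\alpha^\circ$ and $1/\alpha\le1/\alpha^\circ+1/\alpha_{\max}$. Since $t\ge F$ and $\Lambda\ge n/\eps^2$, we also have $r/\alpha^\circ\le\eps t$. Concavity of the square root gives
\begin{align*}
 \delta/\alpha^\circ&\le(1+\eps)\big[\Phi(\Lambda+\delta,t)-\Phi(\Lambda,t)\big],\\
 (K-1)r&\le(1+\eps)\big[\Phi(\Lambda+\delta,t+r/\alpha^\circ)-\Phi(\Lambda+\delta,t)\big].
\end{align*}
Apply the first inequality to every slot. Apply the second to every slot that is not cut short, as such a slot lasts at least $r/\alpha^\circ$ rounds. The brackets sum to at most $\Phi(\Lambda_T,T)$. By~\eqref{eq:decomp}, \eqref{eq:audit} and Jensen's inequality,
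\[
 R_T\le(1+C\eps)\,2\sqrt{(K-1)T\,\E\Lambda_T}+C(N+1)/\alpha_{\max}.
\]
Finally, use~\eqref{eq:audit} and $Q/\eps\le C\eps^{-6}\log T$ to obtain~\eqref{eq:upper}.

\subsection{Proof of Theorem~\ref{thm:small}}
Write $\beta=K\alpha$, so that the target equals $2\beta T$. All gaps are at most $\eps^5$, so we may assume $\beta\le\eps^5$. Then $K\le T$ and $B\ge K/\eps^3$. Rule~\eqref{eq:rule} preserves $\sum_aW_a=B$ and $W_a\ge-1/2$. Hence $Z:=\sum_aW_a^+$ lies in $[B,(1+\eps^3)B]$. We construct a potential for each segment. All implied constants are absolute.

\noindent$\bullet$ \emph{The potential.}
Fix a segment, with gaps $\Delta_a$ and an optimal arm $*$. Let $\eta$ be the smallest number at least $\eps^3\beta$ for which
\[
 \kappa:=\alpha\sum_aw_a\le1,\qquad\text{where }w_a:=1/(\Delta_a+\eta).
\]
Then $\eta\le\beta$ and $B\eta\ge\eps^5K\ge\eps^{-6}$. Put $k=1-\kappa$, and note that $\eta=\eps^3\beta$ if $k>0$. Define
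\[
 \Gamma=\sum_ax_a\Delta_a,\quad h=\sum_ax_aw_a,\quad H=\sum_aw_a(W_a+\tfrac12),\quad
 v=\frac ZH,\quad\lambda=\frac{8kB}{H},\quad z=\lambda W_* .
\]
Thus $\Gamma$ is the expected regret of the current round. We have $0\le H-Zh\le\kappa/(2\alpha)$. With Jensen's inequality and $\alpha Z\ge\eps^2$, this gives
\begin{equation}\label{eq:basic}
 v\le1/h\le\Gamma+\eta\le2\eps^5,\qquad0\le1-vh\le v/(2\eps^2).
\end{equation}
The definitions also give
\begin{equation}\label{eq:basic2}
 \lambda\le8kv,\qquad Z\lambda\alpha=8k\eps^2v,\qquad Z\lambda x_*=z^+,\qquad-4v\le z\le8B\eta .
\end{equation}
The potential is
\[
 \Psi=B\big(f(z)-\log H\big),\qquad f(z)=\frac{e^{-z}}{8\eps^2}-4\log(2+z).
\]
Below, $\E$ is the expectation over one round given the past, and a prime marks a value after that round. Derivatives of $f$ are written $\dot f$ and $\ddot f$.

\noindent$\bullet$ \emph{The increment of $\log H$.}
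By~\eqref{eq:rule}, $\E[W_a'-W_a]=\alpha+x_a(\Gamma-\Delta_a-\beta)$. Let $\zeta=(H'-H)/H$. Using $w_a(\Delta_a+\eta)=1$ and then~\eqref{eq:basic},
\begin{equation}\label{eq:zeta1}
 Z\,\E\zeta=v\big[(\Gamma+\eta-\beta)h-k\big]=\Gamma+\eta-\beta-kv+\mathcal O(\eps^3v).
\end{equation}
Moreover, $H'-H=\kappa+(X-\frac12)(w_A-h)-\beta h$. This has absolute value at most $3/\eta$ and second moment at most $Ch/\eta$. Thus
\begin{equation}\label{eq:zeta2}
 |\zeta|\le3v/(B\eta),\qquad Z\,\E\zeta^2\le Cv/(B\eta)\le C\eps^6v .
\end{equation}
Since $-\log(1+\zeta)\le-\zeta+\zeta^2$, we conclude that
\begin{equation}\label{eq:logH}
 Z\,\E[\log H-\log H']\le-\Gamma+\beta+kv+C\eps^3v .
\end{equation}

\noindent$\bullet$ \emph{The increment of $f(z)$.}
We show that this increment cancels the term $kv$:
\begin{equation}\label{eq:f}
 Z\,\E[f(z')-f(z)]\le-kv+C\eps(v+\beta).
\end{equation}
If $k=0$, then $z=z'=0$ and there is nothing to prove. Assume $k>0$, and let
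\[
 U=W_*'-W_*=\alpha-\beta x_*+(X-\tfrac12)(\ind\{A=*\}-x_*).
\]
Then $\E U=\alpha+x_*(\Gamma-\beta)$ and $\E|U|\le\alpha+2x_*$. The inequality $(a+b)^2\le(1+\eps^3)a^2+2\eps^{-3}b^2$ gives
\[
 \E U^2\le(1+C\eps^3)x_*/4+C\alpha^2/\eps^3 .
\]
The increment $d=z'-z$ satisfies
\[
 d=\frac{\lambda U-z\zeta}{1+\zeta}=\lambda U-z\zeta-\zeta d .
\]
By~\eqref{eq:basic2} and~\eqref{eq:zeta2}, $|d|\le Cv$ and $Z\,\E|\zeta d|\le C\eps^6v(1+|z|)$. For the first moment of $d$, use the second expression and~\eqref{eq:zeta1}. For the second moment, use the first expression and the same elementary inequality. This yields
\begin{align*}
 Z\,\E d&=8k\eps^2v+z^+(kv-\eta)+\mathcal O\big(\eps^3v(1+|z|)\big),\\
 Z\,\E d^2&\le2kvz^++C\eps^3v(1+z^2).
\end{align*}
In the first line the terms $z(\Gamma-\beta)$ cancel when $z\ge0$. When $z<0$, we have $|z|\le4v$, so all of $zZ\,\E\zeta$ belongs to the error term.

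On $[-1,\infty)$, we have $\ddot f>0$ and $(1+|z|)|\dot f|+(1+z^2)\ddot f\le C/\eps^2$. Between $z$ and $z'$, the function $\ddot f$ varies by a factor $1+\mathcal O(\eps^5)$. Taylor's formula and $\eta=\eps^3\beta$ therefore give
\[
 Z\,\E[f(z')-f(z)]\le kv\big[8\eps^2\dot f(z)+z^+\big(\dot f(z)+\ddot f(z)\big)\big]+C\eps(v+\beta).
\]
The bracket is at most $-e^{-z}-4z^+(1+z)/(2+z)^2$. This is at most $-1$ for $z<0$. It is also at most $-1$ for $z\ge0$, because
\[
 \frac{4z(1+z)}{(2+z)^2}\ge\frac{2z}{2+z}\ge1-e^{-z}.
\]
This proves~\eqref{eq:f}.

\noindent$\bullet$ \emph{Summing over segments.}
Add~\eqref{eq:logH} and~\eqref{eq:f}, multiply by $B/Z$, and use $v\le\Gamma+\beta$. We obtain
\[
 \E[\Psi'-\Psi]\le-(1-C\eps)\Gamma+(1+C\eps)\beta .
\]
In every state, $B\le H\le2B/\eta$ and $-8\eps^5\le z\le8K$. Also $\log(1/\eta)\le C\log T$. The range of $\Psi$ is therefore at most
\[
 \frac{(1+C\eps)B}{8\eps^2}+CB\log T\le\frac{1+C\eps}{8\alpha},
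\]
because $B=\eps^2/\alpha$ and $\eps\log T=1$. Summing over the rounds of each of the at most $N+1$ segments gives
\[
 (1-C\eps)R_T\le(1+C\eps)\Big(K\alpha T+\frac{N+1}{8\alpha}\Big)=(1+C\eps)\sqrt{K(N+1)T/2}.
\]
This proves the theorem for all $T$ above an absolute constant.

\end{document}
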